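# On the Accuracy and Interactivity of Event-Level Reports

Claude

*Autonomous unpublished manuscript*

**Abstract.** The event-level reports of the Attribution Reporting API remain differentially private (DP) when later data depend on earlier reports. We determine what this feedback costs in accuracy, over all pure locally private protocols with $n$ sources, $T$ rounds and $\varepsilon\le1$. If each source has at most $k$ events, feedback is free: the optimal squared error of a round's total is $\Theta(nk/\varepsilon^2)$ with or without it. If each source has a unit $\ell_2$ budget, feedback raises the optimal squared error from $\Theta(n/\varepsilon^2)$ by a factor of $\Theta(\log\min\{T,n\varepsilon^2\})$. The upper bound comes from an exactly optimal privacy filter that has a quadratic budget even though $\delta=0$. Its noise is Student's distribution with two degrees of freedom.

## 1 Introduction

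In the Attribution Reporting API (ARA), a browser sends noisy *event-level reports* about each ad impression at the ends of several reporting windows. These reports are meant to be acted on. An ad-tech may change its bids after the first window, and so change what the user does in the second. Ghazi et al. [10] model this loop by an *interactive adversary*, which chooses each new database after seeing the earlier responses. They prove that event-level reports are $\varepsilon$-DP against it.

We ask the corresponding question about accuracy: *how well can the data be measured when they react to the measurements?* The obstacle is correlated noise. Known optimal clients for pure local DP correlate their noise across rounds, and so does ARA. Earlier reports then predict later noise, and data that depend on those reports can bias the estimates.

**Our Contributions.** We give tight answers for two ways of bounding a source's contribution.

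- For a bound of $k$ on the number of events, a client with three possible responses is exactly unbiased given the past and has variance $O(k/\varepsilon^2)$. This is optimal even without feedback (Theorem 4.1). It extends the error bound of Ohrimenko, Wirth and Wu [15] for longitudinal data to adaptive streams (Corollary 4.3).
- We give a pure DP filter that reports adaptively chosen values $v_t$ without bias, with Student noise of scale $\sigma$, as long as
$$\prod_t\bigl(1+v_t^2/\sigma^2\bigr)\le 2\cosh\varepsilon-1.$$
No conditionally unbiased client with noise of this scale can handle even one further stream (Theorem 5.2).
- For an $\ell_2$ budget, the price of interactivity is $\Theta(\log\min\{T,n\varepsilon^2\})$ (Theorem 5.1). The lower bound allows biased, nonlinear estimators, and clients that read the entire public transcript.

These results concern the local model. They say nothing about summary reports, which use a trusted aggregator.

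### 1.1 Related Work

**Local Privacy for Vectors and Streams.** Duchi, Jordan and Wainwright [5] gave optimal randomizers for the $\ell_2$ ball, and Asi, Feldman and Talwar [1] gave a Gaussian variant. Our client for fixed $\ell_2$ streams is a sequential form of these. Zhou et al. [19] treat sparse vectors offline. Bun, Nelson and Stemmer [3] showed that $k$ randomized responses are statistically close to a pure DP mechanism with privacy cost of order $\sqrt k$.

The closest work is FutureRand [15], which makes the idea of [3] online by drawing correlated noise in advance. Its accuracy analysis is for fixed streams. By Proposition 4.4, its two-valued estimates cannot be conditionally unbiased for large $k$.

**Privacy Filters.** The pure DP filter of Rogers et al. [17] has a linear budget. The quadratic filter of Feldman and Zrnic [7] gives Rényi or approximate DP. Pan [16] and Taylor, Vippathalla and Coon [18] use the realized privacy loss to decide when to stop. Our clients use it to decide how to encode the next value, and never stop early. Joseph et al. [13] study the general power of local protocols whose total privacy cost is below the sum of their per-round costs.

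**Adaptive Inputs.** In the central model, Jain et al. [11] asked whether adaptive streams are harder than fixed ones. Pure privacy carries over [4], but accuracy need not [2, 14]. Bun, Gaboardi and Wagaman [2] ask for a more natural separating problem than theirs. We show that in the local model summation is one, and we find the size of the gap.

**Organization.** Section 2 recalls event-level reports and Section 3 defines the model. Sections 4 and 5 treat the two budgets. Section 6 proves the lower bounds.

## 2 Event-Level Reports

A source can send a report for each combination of reporting window, trigger data and summary bucket, up to a cap of $k$ reports. List these combinations chronologically as rounds $1,\dots,T$. The true reports then form a string in $\{0,1\}^T$ with at most $k$ ones. We simplify by letting the set $\mathcal O$ of valid outputs consist of all such strings.

ARA uses *interactive randomized response* [10]. With probability $(e^\varepsilon-1)/(e^\varepsilon+|\mathcal O|-1)$, the client is truthful throughout. Otherwise it plays a uniformly random element of $\mathcal O$. For fixed inputs, and fixed $\varepsilon$ and $\mathcal O$, debiasing recovers each round's total with error $O(\sqrt n)$. With feedback, the error is linear in $n$.

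**Proposition 2.1.** *Let $T\ge2$, $k\ge1$ and $q=(|\mathcal O|-2)/(e^\varepsilon+|\mathcal O|-1)$. If inputs may depend on earlier reports, every estimator of the last round's total has worst-case mean squared error at least $(qn)^2/4$.*

*Proof.* Let all inputs before round $T$ be zero, and let $X$ count the sources that report a one before round $T$. Then $\mathbb EX=qn$. These sources ignore their inputs. So the transcript has the same law whether they all receive a one in round $T$ or all receive a zero, with zeros for the other sources. The total is $X$ in the first case and $0$ in the second. The two mean squared errors therefore add up to at least $\mathbb EX^2/2$. ∎

## 3 Differential Privacy and Accuracy

There are $n$ sources and $T$ rounds. The stream $v_i\in\mathbb R^T$ of source $i$ must lie in a *budget* $\mathcal V$. We consider the linear and quadratic budgets
$$\mathcal V_k=\{v\in[-1,1]^T:\|v\|_1\le k\},\qquad \mathcal V_{\rm sq}=\{v:\|v\|_2\le1\}.$$
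The first contains the strings of Section 2. The second is the budget used in individual accounting for Gaussian noise [7].

A *local protocol* starts from public coins $h_0$. In round $t$, the client of source $i$ receives $v_{i,t}$. It draws a response $z_{i,t}$ from a distribution determined by $v_{i,1},\dots,v_{i,t}$ and the transcript $h_{t-1}$, independently of the other clients. Appending the responses gives $h_t$. The analyst then outputs an estimate $\hat c_t(h_t)$ of $c_t=\sum_i v_{i,t}$.

Response spaces are standard Borel. Clients with hidden coins fit this description: take the conditional law of the next response given the inputs and the transcript.

An *interactive adversary* chooses the inputs of round $t$ from $h_{t-1}$ and its own coins, keeping every stream in $\mathcal V$. It represents the whole feedback loop, including the users. An *oblivious* adversary ignores the transcript.

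**Definition 3.1 (DP, following [10]).** A protocol is *$\varepsilon$-DP* if, for every interactive adversary and every $i$, feeding zeros to client $i$ in place of its inputs changes the probability of each transcript event by a factor in $[e^{-\varepsilon},e^\varepsilon]$.

This agrees with the usual replacement definition up to a factor of two in $\varepsilon$.

**Definition 3.2 (Minimax Error).** Let
$$\mathrm{Err}_{\rm int}(\mathcal V)=\inf_{\text{protocol}}\ \sup_{\text{adversary}}\ \max_t\ \mathbb E(\hat c_t-c_t)^2,$$
over $\varepsilon$-DP local protocols and interactive adversaries. Define $\mathrm{Err}_{\rm obl}(\mathcal V)$ in the same way with oblivious adversaries in the supremum.

A client is *conditionally unbiased* if its transcript up to round $t$ determines an estimate $y_t$ whose mean, given the past and the current inputs, is its input $v_t$.

Each of our clients draws its response from a density $g_t$ with respect to a fixed *null law*, with $g_t=1$ on the zero stream. Its *likelihood ratio* is $\ell_t=\prod_{s\le t}g_s(z_s)$.

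**Fact 3.3.** *If always $\ell_T\in[e^{-\varepsilon},e^\varepsilon]$, then running such a client at every source is $\varepsilon$-DP.*

*Proof.* Fix the adversary's coins, so that the inputs are functions of the transcript. The two experiments of Definition 3.1 differ only in the response distributions of client $i$. Their density ratio is therefore that client's $\ell_T$. Now average over the coins. ∎

## 4 Analysis of Linear Budgets

**Theorem 4.1.** *For $\varepsilon\le1$ and an integer $1\le k\le\min\{T,n\varepsilon^2\}$, both $\mathrm{Err}_{\rm obl}(\mathcal V_k)$ and $\mathrm{Err}_{\rm int}(\mathcal V_k)$ are $\Theta(nk/\varepsilon^2)$.*

The lower bound is proved in Section 6.2. For the upper bound, note that there are two ways to raise the mean of a response. A client can make a rare positive value more likely, or make a rare negative value less likely. When the rare value occurs, $\ell$ jumps up in the first case and down in the second. So the client can always aim the jump towards $\ell=1$.

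> **Algorithm 1: Three-valued client.**
>
> **Params:** $\eta=\min\{\varepsilon,1\}$, $H=9k/\varepsilon$, $p=3/(\eta H)$.
> **State:** $\ell$, initially $1$.
> **Input:** $v\in[-1,1]$.
>
> 1. Start from the null law, with masses $p,\,1-2p,\,p$ on $-H,\,0,\,H$. Let $d=|v|/H$.
> 2. If $\ell\le1$, move mass $d$ from $0$ to $\operatorname{sign}(v)H$. Otherwise move mass $d$ from $-\operatorname{sign}(v)H$ to $0$.
> 3. Send a sample $y$. Multiply $\ell$ by the ratio of its probability to its null probability.

**Lemma 4.2.** *For $k\ge\max\{1,\varepsilon\}$, Algorithm 1 is $\varepsilon$-DP and conditionally unbiased on $\mathcal V_k$. Its conditional second moment is at most $63k/(\varepsilon\eta)$.*

*Proof.* We have $p\le1/3$ and $d\le\eta p/3\le1/9$, so step 2 is valid. In both cases the mean is $v$. The second moment is at most $(2p+d)H^2\le 7H/\eta$.

If $y\ne0$, then $\ln\ell$ changes by at most $-\ln(1-\eta/3)\le\varepsilon/2$. It rises only from a nonpositive value and falls only from a positive one. Hence $|\ln\ell_t|\le\max\{|\ln\ell_{t-1}|,\varepsilon/2\}$.

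If $y=0$, then $\ln\ell$ changes by at most $d/(1-2p-d)\le 9d/2=\varepsilon|v|/(2k)$. By induction,
$$|\ln\ell_t|\le\frac\varepsilon2+\frac{\varepsilon}{2k}\sum_{s\le t}|v_s|\le\varepsilon,$$
and Fact 3.3 applies. ∎

Responses in one round are conditionally independent, so their sum achieves the upper bound of Theorem 4.1. We also recover the bound of [15], now with feedback.

**Corollary 4.3.** *Let $\varepsilon\le1$ and $T\ge2$. Suppose each of $n$ users holds a bit, initially zero, that an interactive adversary changes at most $k$ times in $T$ periods. There is an $\varepsilon$-DP local protocol that, with probability at least $1-\beta$, tracks the number of ones in all periods with error $O\bigl(\varepsilon^{-1}\log T\sqrt{kn\log(T/\beta)}\bigr)$.*

*Proof.* Assume that $T$ is a power of two. Assume also that $n\ge k\log(T/\beta)$, since otherwise the estimate zero suffices. As each dyadic interval ends, feed the net change of the bit over that interval to Algorithm 1. These inputs satisfy the linear budget with $k'=k(1+\log_2T)$.

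Estimate each prefix by its dyadic decomposition. The error is a sum of $O(n\log T)$ martingale differences, each of size $O(k'/\varepsilon)$ and conditional variance $O(k'/\varepsilon^2)$. Freedman's inequality [9] and a union bound give error
$$O\Bigl(\varepsilon^{-1}\sqrt{nk'\log T\,\log(T/\beta)}+\varepsilon^{-1}k'\log(T/\beta)\Bigr).$$
The first term dominates. ∎

The responses of Algorithm 1 are occasionally far larger than their standard deviation. This is unavoidable.

**Proposition 4.4.** *Let $k\le T$ be a positive integer. If an $\varepsilon$-DP client is conditionally unbiased on $\mathcal V_k$ and always $|y_t|\le H$, then $H\ge k/(2\varepsilon)$.*

*Proof.* Let $g_t$ be the conditional density of the response under the stream $1^k0^{T-k}$ with respect to the zero stream. For $t\le k$, conditionally on the past and under the zero stream,
$$1=\mathbb E[(g_t-1)y_t]\le H\,\mathbb E|g_t-1|=2H\,\mathbb E(1-g_t)_+.$$
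Thus $g_t\le1-1/(2H)$ with positive conditional probability. So $\ell_k\le e^{-k/(2H)}$ with positive probability, whereas DP requires $\ell_k\ge e^{-\varepsilon}$. ∎

## 5 Analysis of Quadratic Budgets

**Theorem 5.1.** *Let $\varepsilon\le1$ and $N=\min\{T,n\varepsilon^2\}\ge2$. Then*
$$\mathrm{Err}_{\rm obl}(\mathcal V_{\rm sq})=\Theta\Bigl(\frac n{\varepsilon^2}\Bigr),\qquad \mathrm{Err}_{\rm int}(\mathcal V_{\rm sq})=\Theta\Bigl(\frac{n\log N}{\varepsilon^2}\Bigr).$$

We first construct the filter and then derive the upper bounds. The lower bounds are deferred to Section 6.

### 5.1 An Exact Filter for Pure DP

Let $\mu_\sigma$ be the law with quantile function
$$Q(u)=\frac{\sigma(2u-1)}{2\sqrt{u(1-u)}}.$$
This is Student's distribution with two degrees of freedom [12], scaled by $\sigma/\sqrt2$. It is symmetric, and
$$\int_{1-\theta}^1Q(u)\,du=\sigma\sqrt{\theta(1-\theta)}.\tag{1}$$

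Say that a mean-zero variable $Y$ has *spread* at most $\sigma$ if $|\mathbb E[Y\phi]|\le\sigma\sqrt{\theta(1-\theta)}$ for every random variable $\phi\in[0,1]$, where $\theta=\mathbb E\phi$. By Cauchy–Schwarz, this holds whenever $Y$ has standard deviation at most $\sigma$. It also holds for $\mu_\sigma$, by (1), since the extreme choices of $\phi$ are indicators of tails.

Call a stream *admissible* if $\prod_t(1+v_t^2/\sigma^2)\le2\cosh\varepsilon-1$.

**Theorem 5.2.** *Let $\varepsilon,\sigma>0$.*

*(a) Algorithm 2 is $\varepsilon$-DP and has null law $\mu_\sigma$. It is conditionally unbiased against every interactive adversary whose streams are admissible.*

*(b) Suppose an $\varepsilon$-DP client is conditionally unbiased on the zero stream and on a fixed stream $v$. If its estimates on the zero stream have conditional spread at most $\sigma$, then $v$ is admissible.*

The client reads its remaining budget from its likelihood ratio, through the function
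$$R(x)=\frac{2\cosh\varepsilon}{x}-\frac1{x^2}\qquad(x>0).$$
Note that $R(1)=2\cosh\varepsilon-1$, and that $R(x)\ge1$ exactly when $x\in[e^{-\varepsilon},e^\varepsilon]$. For $r\ge1$, the set $\{R\ge r\}$, if nonempty, is the interval $[a,b]$ between the roots of $rx^2-2x\cosh\varepsilon+1$. Moreover,
$$R(x)=r\Bigl(1+\frac{(x-a)(b-x)}{x^2}\Bigr).\tag{2}$$

> **Algorithm 2: Student filter.**
>
> **Params:** $\varepsilon,\sigma$.
> **State:** $\ell$, initially $1$.
> **Input:** $v\in\mathbb R$.
>
> 1. Let $r=R(\ell)/(1+v^2/\sigma^2)$. If $v=0$ or $r<1$, send $y\sim\mu_\sigma$ and end the round.
> 2. Let $[a,b]=\{R\ge r\}$ and $\theta=(\ell-a)/(b-a)$.
> 3. Let $S$ be the tail of $\mu_\sigma$-mass $\theta$: the upper one if $v>0$, the lower one if $v<0$.
> 4. Send $y$ drawn with density $b/\ell$ on $S$ and $a/\ell$ off $S$, with respect to $\mu_\sigma$.
> 5. Set $\ell\gets b$ if $y\in S$, and $\ell\gets a$ otherwise.

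The likelihood ratio thus moves between two slowly separating values, much like Émery's parabolic martingale [6].

*Proof of Theorem 5.2.* (a) In step 2 we have $1\le r<R(\ell)$, so $e^{-\varepsilon}\le a<\ell<b\le e^\varepsilon$. Step 4 defines a density because $\theta b+(1-\theta)a=\ell$. The state is the likelihood ratio, so Fact 3.3 gives privacy.

By (2), $(\ell-a)(b-\ell)=\ell^2v^2/\sigma^2$. By (1), the mean of $y$ is therefore
$$\operatorname{sign}(v)\,\frac{b-a}{\ell}\,\sigma\sqrt{\theta(1-\theta)}=\operatorname{sign}(v)\,\frac\sigma\ell\sqrt{(\ell-a)(b-\ell)}=v.$$
Since $R(a)=R(b)=r$, induction gives $R(\ell_t)=R(1)/\prod_{s\le t}(1+v_s^2/\sigma^2)$ for every outcome. So the case $r<1$ never occurs on an admissible stream.

(b) Work under the zero stream. The likelihood ratio $\ell_t$ of $v$ is then a martingale. We show by backward induction that, almost surely,
$$R(\ell_t)\ge r_t:=\prod_{s>t}(1+v_s^2/\sigma^2).$$
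For $t=T$ this is DP, and for $t=0$ it is the claim.

Suppose that $\ell_t\in[a,b]=\{R\ge r_t\}$. Then $\ell=\ell_{t-1}$ also lies in $[a,b]$. Write $\ell_t=a+(b-a)\phi$ with $\phi\in[0,1]$. Conditionally on the past, unbiasedness and the spread bound give
$$\ell\,|v_t|=|\mathbb E[y_t\ell_t]|=(b-a)\,|\mathbb E[y_t\phi]|\le\sigma\sqrt{(\ell-a)(b-\ell)}.$$
By (2), $R(\ell)\ge r_t(1+v_t^2/\sigma^2)=r_{t-1}$. ∎

### 5.2 Upper Bounds in Theorem 5.1

**Interactive Adversaries.** The law $\mu_\sigma$ has infinite variance. We first remove very small inputs, after which the analyst can flatten the tails without adding bias.

Let $\beta=N^{-1/2}$. The client replaces each input $v$ by a value $\tilde v$, which equals $v$ if $|v|\ge\beta$. Smaller inputs are treated as follows.

- If $T\le n\varepsilon^2$, round $v$ without bias to $0$ or $\beta\operatorname{sign}(v)$. This changes a total by at most $n$ in mean square.
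- Otherwise set $\tilde v=0$. This changes a total by at most $n\beta=\sqrt n/\varepsilon$.

In both cases $\|\tilde v\|_2^2\le2$. Run Algorithm 2 on $\tilde v$ with
$$\sigma^2=\frac2{\ln(2\cosh\varepsilon-1)}\le\frac4{\varepsilon^2}.$$
The rounded stream is admissible because $1+x\le e^x$. Privacy holds for every fixing of the rounding coins.

If $\tilde v\ne0$, then $(b-a)/\ell\le e^{2\varepsilon}-1\le7\varepsilon$, and so
$$\theta(1-\theta)=\frac{\tilde v^2\ell^2}{\sigma^2(b-a)^2}\ge\frac1{196N}=:p.$$
Hence the response density is constant on each of the two tails of $\mu_\sigma$-mass $p$. This is also true if $\tilde v=0$.

Let $\psi$ replace a value in either of these tails by the $\mu_\sigma$-mean of that tail, which is $\pm\sigma\sqrt{(1-p)/p}$, and leave other values unchanged. Then $\psi(y)$ still has conditional mean $\tilde v$. Also,
$$\int\psi^2\,d\mu_\sigma=2\sigma^2(1-p)+\int_p^{1-p}Q(u)^2\,du=\sigma^2\Bigl(1+\frac12\ln\frac{1-p}p\Bigr).$$
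The response density is at most $e^{2\varepsilon}$, so $\psi(y)$ has conditional variance $O(\varepsilon^{-2}\log N)$. The estimate $\hat c_t=\sum_i\psi(y_{i,t})$ has the required error.

**Oblivious Adversaries.** Take the null law to be standard normal, and let $\eta=1-e^{-\varepsilon}$. For a fixed stream $v$ and independent standard normals $z_1,\dots,z_T,\xi$, put
$$Z=\sum_tv_tz_t+\sqrt{1-\|v\|_2^2}\;\xi,\qquad \ell_t=\mathbb E[1+\eta\operatorname{sign}Z\mid z_1,\dots,z_t].$$
Given $z_1,\dots,z_t$, the variable $Z$ is normal with mean $\sum_{s\le t}v_sz_s$ and variance $1-\sum_{s\le t}v_s^2$. So $\ell_t$ does not depend on future inputs, and a client can respond with density $\ell_t/\ell_{t-1}$. This client is $\varepsilon$-DP by Fact 3.3.

Its response $z_t$ has mean $\eta\,\mathbb E[z_t\operatorname{sign}Z]=\eta\sqrt{2/\pi}\,v_t$ and second moment at most $2$. Rescaling and summing gives error $O(n/\varepsilon^2)$. ∎

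## 6 Proofs of the Lower Bounds

Fix an $\varepsilon$-DP local protocol with $\varepsilon\le1$, and let $\rho=e^{2\varepsilon}-e^{-2\varepsilon}\le8\varepsilon$.

### 6.1 Posteriors and Perturbations

A *base adversary* draws $\omega_i=(\tau_i,s_{i,1},\dots,s_{i,T})$ independently for each source. Here the *type* $\tau_i$ has a finitely supported prior, and the $s_{i,t}$ are independent uniform signs. The input in round $t$ is a function of $(\tau_i,s_{i,t})$. We write $\mathbb E$ for expectation in this experiment. We write $\mathbb E_\omega$ and $\mathbb E_s$ for averages over the prior and over the signs, with the transcript held fixed.

**Lemma 6.1.** *Given $h_t$, the $\omega_i$ are independent. The posterior density $L_{i,t}(\omega)$ of $\omega_i$ with respect to its prior lies in $[e^{-2\varepsilon},e^{2\varepsilon}]$. It depends only on $(\tau,s_1,\dots,s_t)$ and $(h_{t-1},z_{i,t})$. For each $\omega$, it is a martingale in $t$ starting from $1$.*

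*Proof.* Let $\ell_{i,t}(\omega)$ be the density of $h_t$ when source $i$ follows $\omega$ and all other inputs are zero, with respect to all-zero inputs. By DP it lies in $[e^{-\varepsilon},e^\varepsilon]$. It is the product of the response density ratios of client $i$. So for general inputs the density of $h_t$ is $\prod_i\ell_{i,t}(\omega_i)$. Bayes' rule gives independence and $L_{i,t}=\ell_{i,t}/\mathbb E_\omega\ell_{i,t}$. Finally, posterior probabilities form martingales. ∎

Fix a round $t$ and weights $w_i\in[0,1]$, where $w_i$ depends on $h_{t-1}$, $\tau_i$ and $s_{i,1},\dots,s_{i,t-1}$. The *perturbed adversary* differs from the base adversary only in setting $s_{i,t}=1$ with probability $(1+w_i)/2$. Write $\mathbb E'$ for expectation in its experiment, and let
$$G_{i,t}=\mathbb E_\omega[w_i\,s_t\,L_{i,t}].$$
The next lemma is Le Cam's two-point method in this setting.

**Lemma 6.2.** *Suppose that $\sum_i\mathbb EG_{i,t}^2\le1/2$. Suppose also that, for some numbers $c$ and $\Gamma$, both $\mathbb E(c_t-c)^2$ and $\mathbb E'(c_t-c-\Gamma)^2$ are at most $\Gamma^2/100$. Then one of the two adversaries forces mean squared error at least $\Gamma^2/16$.*

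*Proof.* The perturbation multiplies the joint law of $(\omega_1,\dots,\omega_n,h_t)$ by $\prod_i(1+w_is_{i,t})$. By Lemma 6.1, it preserves the law of $h_{t-1}$ and the conditional independence of the sources. It multiplies the law of $h_t$ by $\prod_i(1+G_{i,t})$.

Given $h_{t-1}$, the $G_{i,t}$ are independent with mean zero. The KL divergence between the two laws of $h_t$ is therefore
$$\sum_i\mathbb E\bigl[(1+G_{i,t})\ln(1+G_{i,t})\bigr]\le\sum_i\mathbb EG_{i,t}^2\le\tfrac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $\mathbb E(\hat c_t-c)^2+\mathbb E'(\hat c_t-c-\Gamma)^2\ge\Gamma^2/4$. By the triangle inequality, one of the root mean squared errors is at least $(8^{-1/2}-1/10)|\Gamma|\ge|\Gamma|/4$. ∎

### 6.2 Oblivious Adversaries

Bounds of this kind are standard [5, 19]. We include a proof for the present model.

Use a single type, with inputs $(1+s_t)/2$ for $t\le k$ and zero afterwards. Take the constant weight $w_i=\Delta$, where $\Delta^2=k/(128n\varepsilon^2)$. Both adversaries are then oblivious.

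We have $G_{i,t}=\Delta\,\mathbb E_s[s_t(L_{i,t}-L_{i,t-1})]$. Jensen's inequality and the orthogonality of martingale increments give
$$\sum_{t\le k}\mathbb EG_{i,t}^2\le\Delta^2\,\mathbb E_s\mathbb E(L_{i,k}-1)^2\le64\Delta^2\varepsilon^2.$$
So some $t\le k$ has $\sum_i\mathbb EG_{i,t}^2\le1/2$. The variance of $c_t$ is at most $n/4$ in both experiments, and its means differ by $\Gamma=n\Delta/2$. If $k/\varepsilon^2\ge12800$, Lemma 6.2 gives error $\Omega(nk/\varepsilon^2)$.

Otherwise it suffices to show error $\Omega(n)$. This holds because, by Lemma 6.1, the posterior variance of $c_1$ given $h_1$ is at least $ne^{-4}/4$.

This completes Theorem 4.1. The case $k=1$ gives the oblivious lower bound in Theorem 5.1. ∎

### 6.3 A Potential for the Posterior

A client has little room to signal when its past inputs already have nearly the largest posterior density that DP permits. An interactive adversary can recognize such sources and perturb mainly those. We select them with exponential weights, and use the log-partition potential familiar from online learning [8].

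Fix a source, a type $\tau$ and $\lambda>0$. Write $L_t=L_{i,t}(\tau,\cdot)$, and define
$$\gamma_t=\frac{e^{\lambda L_{t-1}}}{\mathbb E_se^{\lambda L_{t-1}}},\qquad \kappa_t=\mathbb E_s[\gamma_tL_{t-1}],\qquad D_t=\mathbb E_s[\gamma_t\,s_t\,L_t].$$
By Lemma 6.1, $\gamma_t$ does not depend on $s_t$, and
$$\gamma_t\le e^{\lambda\rho},\qquad\kappa_t\ge e^{-2},\qquad|D_t|\le\rho/2.\tag{3}$$

**Lemma 6.3.** $\sum_t\mathbb E\ln\cosh(\lambda D_t)\le\lambda\rho$.

*Proof.* Let $F_t=\ln\mathbb E_se^{\lambda L_t}$, so that $F_T-F_0\le\lambda\rho$. Write $L_t=\bar L_t+s_td_t$, where $\bar L_t$ and $d_t$ do not depend on $s_t$. Then $D_t=\mathbb E_s[\gamma_td_t]$. Averaging over $s_t$ first,
$$\begin{aligned}F_t-F_{t-1}&=\ln\mathbb E_s\bigl[\gamma_t\,e^{\lambda(\bar L_t-L_{t-1})}\cosh(\lambda d_t)\bigr]\\&\ge\lambda\,\mathbb E_s[\gamma_t(\bar L_t-L_{t-1})]+\ln\cosh(\lambda D_t).\end{aligned}$$
The inequality uses the concavity of $\ln$ and then the convexity of $\ln\cosh$. The first term has expectation zero, because $\gamma_t$ is determined by $h_{t-1}$ and $L_t$ is a martingale. Now sum over $t$. ∎

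### 6.4 Putting It Together: Proof of Theorem 5.1

It remains to prove the interactive lower bound. We spread the perturbation over $m$ input sizes and show that their effects on the transcript are nearly orthogonal.

Let $m=\lfloor\log_{256}N\rfloor$. If $m\le10$, Section 6.2 suffices, so assume $m\ge11$. Only the first $4^m\le T$ rounds have nonzero inputs.

**The Base Adversary.** A type consists of a uniform scale $j\in\{1,\dots,m\}$ and a uniform residue modulo $4^{m-j}$. Its prior probability is $4^{j-m}/m$. It is *active* in the $4^j$ rounds $t\le4^m$ that have this residue. Its input is $2^{-j}s_t$ in active rounds and zero otherwise. Every stream thus has norm one.

In each round $t\le4^m$, exactly one type of each scale is active. For a fixed source, let $\gamma_{t,j},\kappa_{t,j},D_{t,j}$ be the quantities of Section 6.3 for the active type of scale $j$, with $\lambda=m/\rho$.

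**The Perturbation.** Let $C=6\cdot10^4$ and $\Delta^2=m/(2Cn\varepsilon^2)$. For a target round $t$, give weight zero to inactive types. Give the active type of scale $j$ the weight
$$w=\Delta\,4^m\,2^{-j}\,\gamma_{t,j}/\kappa_{t,j}.$$
By (3), $w\le e^2\Delta(4e)^m$. This is at most $1$, since $\sqrt m\,(4e)^m\le16^m\le\sqrt{n\varepsilon^2}$.

Given $h_{t-1}$, the input $v_{i,t}$ has mean zero in the base experiment. In the perturbed experiment its mean is
$$\sum_j\frac{4^{j-m}}m\,2^{-j}\,\mathbb E_s[wL_{t-1}]=\sum_j\frac\Delta m=\Delta.$$
In both experiments the inputs are conditionally independent, and $v_{i,t}$ has second moment $\sum_j(4^{j-m}/m)4^{-j}=4^{-m}$. So, with $\Gamma=n\Delta$, both $\mathbb Ec_t^2$ and $\mathbb E'(c_t-\Gamma)^2$ are at most $n4^{-m}$. This is at most $\Gamma^2/100$, since $m4^m\ge200C$.

**The Effect on the Transcript.** Put $X_j=\lambda|D_{t,j}|$. By (3), $X_j\le m/2$ and
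$$|G_{i,t}|=\frac\Delta m\Bigl|\sum_j\frac{2^jD_{t,j}}{\kappa_{t,j}}\Bigr|\le\frac{e^2\Delta\rho}{m^2}\sum_j2^jX_j.\tag{4}$$
Let $\bar{\mathbb E}$ denote $\mathbb E$ together with an average over $t\le4^m$. Summing Lemma 6.3 over the $4^{m-j}$ types of scale $j$ gives $\bar{\mathbb E}\ln\cosh X_j\le m4^{-j}$.

For $x\ge0$ we have $\ln\cosh x\ge\min\{x^2,x\}/3$. This follows from $\cosh x\ge1+x^2/2$ on $[0,1]$, and from convexity beyond. Split $X_j=U_j+W_j$, where $U_j=X_j\mathbf 1\{X_j\le1\}$. Then
$$\bar{\mathbb E}U_j^2\le3m4^{-j},\qquad\bar{\mathbb E}W_j\le3m4^{-j}.$$
The triangle inequality gives $\bar{\mathbb E}\bigl(\sum_j2^jU_j\bigr)^2\le3m^3$. For the large parts, $W_j\le m/2$ gives $\bar{\mathbb E}[W_jW_{j'}]\le\frac32m^2\,4^{-\max\{j,j'\}}$. Hence
$$\bar{\mathbb E}\Bigl(\sum_j2^jW_j\Bigr)^2\le\frac32m^2\sum_{j,j'}2^{-|j-j'|}\le\frac92m^3.$$
Together these give $\bar{\mathbb E}\bigl(\sum_j2^jX_j\bigr)^2\le15m^3$. By (4), every source satisfies
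$$\bar{\mathbb E}G_{i,t}^2\le\frac{15e^4\rho^2\Delta^2}m\le\frac{C\varepsilon^2\Delta^2}m=\frac1{2n}.$$
So some round $t$ has $\sum_i\mathbb EG_{i,t}^2\le1/2$. Lemma 6.2 gives error at least
$$\frac{\Gamma^2}{16}=\frac{nm}{32C\varepsilon^2}=\Omega\Bigl(\frac{n\log N}{\varepsilon^2}\Bigr).\qquad∎$$

## 7 Conclusion

Feedback from reports to data costs only a constant factor in accuracy under a cap on the number of reports, provided the client is designed for it. Under a quadratic budget it costs a logarithmic factor, and no local protocol avoids this. The filter is exact for every $\varepsilon$, but the minimax results assume $\varepsilon\le1$ and their constants are not optimized. The minimax error for large $\varepsilon$ remains to be determined.
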